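# Instance-Optimal Private Domain Discovery on Every Dataset, up to Small Perturbations and a Polylogarithmic Factor in ε

Claude

*Autonomous unpublished manuscript*

## Abstract

In private domain discovery, each user holds at most $\Delta$ items from an unknown domain, and an algorithm must output a subset of their union. No private algorithm is best on all datasets. We show that a one-pass $(\epsilon,\delta)$-private mechanism, for $\epsilon\le1$, becomes best on all datasets after two relaxations. The competitor may be designed for the dataset, but it runs on a perturbed copy in which each item loses at most an $\eta$ fraction of its holders in expectation, and its $\epsilon$ is smaller by a factor $O(\log^2(\Delta/\delta)/\eta^2)$. Against every such competitor with a small enough inverse-polynomial $\delta$, the mechanism has at most $1+O(\eta)$ times the missing mass. It also releases at least as many items and as much mass, up to an additive term proportional to the competitor's $\delta$. We make no distributional assumption, and neither relaxation can be dropped entirely. We also characterize the privately releasable sets, up to the same relaxations, by a square-root version of Hall's condition.

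## 1 Introduction

Before computing private statistics over words, queries or URLs, an analyst must decide privately which of them may be named. This task is called domain discovery, set union, or partition selection. Many algorithms exist for it. It has been much harder to tell, for a given dataset, how much more a better algorithm could have released.

Dick, Joseph and Raman (2026) approached this question through *missing mass*, the fraction of user–item pairs whose item is not released. They bounded the missing mass of the Weighted Gaussian Mechanism (WGM) on Zipfian data and gave a lower bound with the same dependence on $\epsilon$ and on the data size. Their upper bound depends on the size of the largest user set, and their lower bound treats each item separately. Neither describes how items compete for the privacy of the users who share them.

We show that this competition is governed by one family of inequalities. Let $W_i$ be the set of user $i$. Up to logarithmic factors and a small perturbation of the data, a set $J$ can be released exactly when
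$$\sum_i\sqrt{|B\cap W_i|}\ \gtrsim\ \frac{|B|}{\epsilon}\qquad\text{for every }B\subseteq J .$$

**Our Contributions.** We first prove this characterization (Theorem 3.3). We introduce the Square-Root Voting Mechanism (SRVM), which always releases at least as many items as the largest set satisfying the condition with polylogarithmic slack. On a light random thinning of any dataset, it therefore nearly matches every algorithm with a polylogarithmically smaller $\epsilon$ and small $\delta$, even one that knows the original dataset (Corollary 3.4).

Our main result, Theorem 3.5, shows that a single run is instance optimal, under the two relaxations in the abstract, for all concave functions of item frequency at once. These include cardinality, missing mass, and the $\ell_p$ missing mass for $0<p<1$. The theorem compares both what is missed and what is found, so it stays informative when almost all items are out of reach. Theorem 3.6 shows that the perturbation and an unbounded factor in $\epsilon$ are both needed.

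Finally, we extend the main guarantee to every subpopulation simultaneously, and its bound on what is found to continual release. With further factors in $\epsilon$, we treat every fixed $p>1$ and obtain a constant-factor guarantee for top-$k$ mass (Section 4). Our constants are not optimized, and we report no experiments.

### 1.1 Related Work

**DP Set Union.** Noisy thresholding goes back to Korolova et al. (2009). Gopi et al. (2020) introduced the WGM and sequential weighting policies, and Swanberg et al. (2023) and Chen et al. (2025) gave parallel adaptive methods. With one item per user, an exactly optimal algorithm exists (Desfontaines et al., 2022). With several items per user, Dick et al. (2025) showed that none does, and they bounded worst-case ratios to a dataset-specific upper bound. Harrison and Manurangsi (2026) proved a similar nonexistence result for Rényi privacy. We know of no earlier algorithm for multi-item users that competes with all private algorithms on every dataset up to polylogarithmic factors.

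**Sparse Vector with Individual Charging.** Our mechanism combines known privacy tools. Charging only for answers between two thresholds is due to Bun, Steinke and Ullman (2017), and we use the form of the test in Cohen and Lyu (2023). Charging only the users who contribute to an answer is due to Kaplan, Mansour and Stemmer (2021); see also Feldman and Zrnic (2021) and Ghazi et al. (2024). The closest algorithm to ours is that of Kaplan et al., whose threshold grows as the square root of a preset bound on the number of heavy items per user. We instead let each user's weight decay with that user's own charges, as in sequential Thiele voting rules (Lackner and Skowron, 2023).

**Fingerprinting and Instance Optimality.** Our lower bounds use the fingerprinting method (Tardos, 2008; Bun, Ullman and Vadhan, 2014) in the derivative form of Dwork et al. (2015). Skewed priors and bounds that exploit sparse outputs appear in Steinke and Ullman (2017). We plant the code inside an arbitrary given dataset. Our benchmark follows the local minimax view of Asi and Duchi (2020). As in Dick et al. (2023), nearby datasets are obtained only by deletion.

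## 2 Preliminaries

### 2.1 Notation

The universe $\mathcal X$ is countable and has a public order. A dataset $W=(W_i)_{i\in[n]}$ consists of finite, possibly empty, subsets of $\mathcal X$. Write $U=\bigcup_iW_i$. The *holders* of $x$ are $I(x)=\{i:x\in W_i\}$. Let $N(x)=|I(x)|$ and $N=\sum_xN(x)$. We write $N_V(x)$ for frequencies in another dataset $V$, and $y(B)=\sum_{x\in B}y_x$ for a vector $y$.

Utility statements assume a public bound $\Delta\ge\max_i|W_i|$. Privacy holds on all inputs.

### 2.2 Differential Privacy

Two datasets are neighbors if they differ in the presence of one user.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(W)\in Y]\le e^\epsilon\Pr[\mathcal A(\widetilde W)\in Y]+\delta$ for all neighbors $W,\widetilde W$ and all events $Y$.

An algorithm is *sound* if its output always lies in the union of its input. Throughout, $\epsilon,\delta\in(0,1]$ and $\eta\in(0,1/4]$.

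### 2.3 Missing Mass and Instance Optimality

A *value function* is a concave nondecreasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Define
$$\operatorname{Val}_\phi(W,S)=\sum_{x\in S}\phi(N(x)),\qquad \operatorname{Loss}_\phi(W,S)=\sum_{x\in U\setminus S}\phi(N(x)).$$
For $\phi(z)=\min\{z,1\}$, the value is the number of items found. For $\phi(z)=z$, the missing mass is $\operatorname{MM}=\operatorname{Loss}_\phi/N$. For $\phi(z)=z^p$ we write $\operatorname{Val}_p$ and $\operatorname{Loss}_p$, also when $p>1$. The $\ell_p$ missing mass of Dick, Joseph and Raman is $\operatorname{Loss}_p^{1/p}/N$.

An algorithm designed for $W$ can test privately that its input is close to $W$ and then print a memorized list. To exclude this, we require competitors to tolerate small deletions.

**Definition 2.2.** An *$\eta$-perturbation* of $W$ is a random dataset $W'$ with $W_i'\subseteq W_i$ for every $i$ and $\mathbb E\,N_{W'}(x)\ge(1-\eta)N(x)$ for every $x$.

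**Definition 2.3.** For $\lambda>0$ and $K\subseteq U$, the *$\lambda$-thinning of $W$ on $K$* treats each $x\in K$ independently. Draw $E_x$ from the exponential distribution of rate $\lambda$, and set $\Theta_x=\min\{E_x,\pi/2\}$. Each holder then keeps $x$ independently with probability $\sin^2\Theta_x$.

An item is *untouched* if $\Theta_x=\pi/2$. This has probability $e^{-\lambda\pi/2}\ge1-2\lambda$.

## 3 Private Set Union

### 3.1 The Square-Root Voting Mechanism

The WGM divides a user's vote by the square root of the number of items the user contributes. The SRVM counts only the user's items that were released by a close vote.

> **Algorithm 1: Square-Root Voting Mechanism**
>
> **Input:** dataset $W$, parameters $\epsilon,\delta,\Delta$, initial counter $\kappa\ge1$.
>
> 1. Set $L=\ln(8\Delta/\delta)$ and $b=4L/\epsilon$. Truncate each $W_i$ to its first $\Delta$ items, and set $c_i=\kappa$.
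> 2. For each $x\in U$, in the public order, compute the vote $v(x)=\sum_{i\in I(x)}c_i^{-1/2}$. Draw $Z_x\sim\operatorname{Lap}(1)$, clip it to $[-L,L]$, and let $\tilde v=v(x)/b+Z_x$.
>    - If $\tilde v\le2L$, then $x$ is *skipped*.
>    - If $2L<\tilde v\le2L+2$, then $x$ is *paid*. Add $1$ to $c_i$ for every $i\in I(x)$.
>    - If $\tilde v>2L+2$, then $x$ is *free*.
>
> **Output:** the set $S$ of paid and free items.

We take $\kappa=1$ until Section 4.3. After sorting, the running time is linear in $N$.

**Theorem 3.1.** The SRVM is sound and $(\epsilon,\delta)$-DP.

The proof is in Appendix A. A user's $j$th paid item has privacy cost proportional to $1/j$, so the total cost is logarithmic in $\Delta$.

Our utility bounds are stated in terms of
$$T:=b(3L+2)\le\frac{16\ln^2(8\Delta/\delta)}{\epsilon}.$$
Because the noise is clipped, every released item has $v(x)>bL\ge T/4$, and every item that is not free has $v(x)\le T$. Let $C$ be the paid items and $K$ the items that are paid or skipped. Let $k_i=|C\cap W_i|$. Counters only increase, so every run satisfies
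$$\sum_{i\in I(x)}\frac1{\sqrt{k_i+1}}\le v(x)\le T\qquad\text{for all }x\in K.\tag{1}$$

### 3.2 Which Sets Can Be Released

All our lower bounds come from the following inequality, proved in Appendix C.1.

**Lemma 3.2.** Let $V'$ be the $\lambda$-thinning of a dataset $V$ on a set $K$, and let $y\in[0,\infty)^K$. Let $\mathcal A$ be sound and $(\epsilon',\delta')$-DP with $\epsilon'\le1$, and put $J=\mathcal A(V')\cap K$. Then
$$\lambda\,\mathbb E\,y(J)\le7\epsilon'\sum_i\mathbb E\Big(\sum_{x\in J\cap V_i}y_x^2\Big)^{1/2}+7\delta'\sum_{x\in K}y_xN_V(x).$$

Call $J\subseteq U$ *$\tau$-supported* in $W$ if
$$f(B):=\sum_i\sqrt{|B\cap W_i|}\ge\tau|B|\qquad\text{for all }B\subseteq J.$$
Replacing the square root by $\min\{1,\cdot\}$ gives Hall's condition for assigning $\tau$ distinct holders to each item.

**Theorem 3.3.** Let $W$ be any dataset.

(a) Let $W'$ be its $\lambda$-thinning on $U$, and let $\mathcal A$ be sound and $(\epsilon',\delta')$-DP with $0<\epsilon'\le1$. After discarding at most $14\delta'N/\lambda$ items in expectation, $\mathcal A(W')$ is $\frac{\lambda}{14\epsilon'}$-supported in $W$.

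(b) If $J$ is $2T$-supported, the SRVM on $(W_i\cap J)_i$ always outputs all of $J$.

(c) If $J$ is $2T$-supported, the SRVM on $W$ always outputs at least $|J|$ items.

Parts (a) and (b) are the characterization. Part (c) says that the mechanism need not be told which supported set to aim for. This gives a comparison in which both algorithms receive the same input. Both results are proved in Appendix B.1.

**Corollary 3.4.** Let $W'$ be the $\lambda$-thinning of any dataset $W$ on $U$, with $\lambda\le1/2$. Let $\mathcal A$ be sound and $(\lambda/(28T),\delta')$-DP; it may depend on $W$. Then
$$\mathbb E|\operatorname{SRVM}(W')|\ge(1-2\lambda)\,\mathbb E|\mathcal A(W')|-14\delta'N/\lambda .$$

The WGM does not satisfy part (c). Let $n$ users hold the same $\Delta=n^7$ items, and let $\delta=n^{-8}$. The SRVM releases at least $\lfloor n^2/(4T^2)\rfloor$ items. The WGM, calibrated as in Gopi et al. (2020, Theorem 5.1), releases an item of weight at most $1$ with probability at most $\delta/2$. If its contribution bound is at least $n^2$, all weights are at most $1$. Otherwise, only items sampled by two users can exceed weight $1$, and their expected number is at most $1/(2n)$. So for every contribution bound, it releases at most $1/n$ items in expectation.

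### 3.3 Instance-Optimal Missing Mass

The SRVM gives no priority to frequent items. It is nevertheless optimal for mass, because a user's vote becomes small only after many of that user's items have been released.

**Theorem 3.5 (Main result).** Suppose that
$$\epsilon'\le\frac{\eta^2}{168\,T}\qquad\text{and}\qquad\zeta:=\frac{80\,\delta'T\sqrt\Delta}{\eta}\le\eta .$$
For every dataset $W$ and every possible output $S$ of the SRVM on $W$, there is an $\eta$-perturbation $W'$ of $W$ with the following property. For every sound $(\epsilon',\delta')$-DP algorithm $\mathcal A$ and every value function $\phi$,
$$\mathbb E\operatorname{Loss}_\phi(W',\mathcal A(W'))\ge(1-2\eta)\operatorname{Loss}_\phi(W,S),\tag{2}$$
$$\mathbb E\operatorname{Val}_\phi(W',\mathcal A(W'))\le\operatorname{Val}_\phi(W,S)+\zeta\operatorname{Loss}_\phi(W,S).\tag{3}$$

The distribution of $W'$ depends on $W$ and on the run. The competitor is chosen afterward and may know that distribution.

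In particular, suppose some sound $(\epsilon',\delta')$-DP algorithm has expected missing mass at most $\mu$ on every $\eta$-perturbation of $W$. Deletions only decrease $N$, so (2) gives
$$\operatorname{MM}(W,\operatorname{SRVM}(W))\le\frac{\mu}{1-2\eta}\qquad\text{with probability one.}$$
An additive term in (3) is to be expected, since a competitor may publish the whole union with probability $\delta'$. The proof, in Appendix B.2, builds the hard perturbation from the mechanism's final counters.

The next result, proved in Appendix C.2, limits how far these statements can be strengthened.

**Theorem 3.6.** Fix $\epsilon$. Let $n$ be large, $\Delta=n^6$ and $\delta=n^{-10}$. There is $m=\Theta((\epsilon n/\log n)^2)$ with the following property. For every sound $(\epsilon,\delta)$-DP algorithm $\mathcal B$, some dataset $W$ with $n$ users and $|U|\le\Delta$ has $\mathbb E|\mathcal B(W)|\le m/4$, although:

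(a) $W$ has an $\Omega(\log\Delta/\epsilon)$-supported set of $m$ items;

(b) a sound $(O(\epsilon/\sqrt{\log\Delta}),\delta)$-DP algorithm releases at least $m/2$ items in expectation on every $\frac14$-perturbation of $W$;

(c) a sound $(O(\log n/n),\delta)$-DP algorithm releases at least $n^3/2$ items on $W$ itself, with probability $1-o(1)$.

So the threshold in Theorem 3.3(c) must grow at least as $\log\Delta$, and the factor lost in $\epsilon$ must grow at least as $\sqrt{\log\Delta}$. Without a perturbation, the gap is polynomial.

## 4 Applying the Square-Root Voting Mechanism

The results of this section are proved in Appendices B.3 and B.4.

### 4.1 Subpopulations

A small total missing mass can hide poor coverage of a small group, such as the speakers of one language. The SRVM serves every group as well as the group could serve itself, without knowing the groups.

**Theorem 4.1.** Let $\epsilon',\delta'$ be as in Theorem 3.5, and let $S$ be any possible output of the SRVM on $W$. For every $G\subseteq[n]$, the conclusion of Theorem 3.5 holds for this same $S$ with $W$ replaced by $W_G=(W_i)_{i\in G}$.

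### 4.2 Continual Release

Let $W^1,\dots,W^H$ be a fixed sequence of datasets with $W_i^t\subseteq W_i^{t+1}$. Neighboring sequences differ in the whole history of one user. Each user keeps the first $\Delta$ items to arrive. Set $L=\ln(8\Delta H/\delta)$, and define $b$, $T$ and $\zeta$ from this $L$. At time $t$, run step 2 of Algorithm 1 on the items not yet released, keeping the counters from earlier times. Let $S^t$ be the set released so far.

**Theorem 4.2.** The sequence $(S^1,\dots,S^H)$ is $(\epsilon,\delta)$-DP. In every run and at every time $t$, there is an $\eta$-perturbation $W'$ of $W^t$ such that
$$\mathbb E\operatorname{Val}_\phi(W',\mathcal A(W'))\le(1+\eta)\operatorname{Val}_\phi(W^t,S^t)+\zeta\operatorname{Loss}_\phi(W^t,S^t)$$
for every value function $\phi$ and every sound $(\eta^3/(168T),\delta')$-DP algorithm $\mathcal A$.

Here the competitor is offline and spends its whole budget on the single time $t$.

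### 4.3 Higher Norms and Top-$k$

Objectives that favor the most frequent items need explicit priorities. We obtain them by running the SRVM with $\kappa=1,4,16,\dots$. Assume a public bound $N_0\ge\max\{N,2\}$.

**Theorem 4.3.** Fix $p>1$. There are a constant $c_p>0$ and a sound $(\epsilon,\delta)$-DP algorithm with the following property. For every $W$ and every possible output $S$, some $\eta$-perturbation $W'$ satisfies
$$\mathbb E\operatorname{Loss}_p(W',\mathcal A(W'))\ge(1-(p+2)\eta)\operatorname{Loss}_p(W,S)$$
for all sound $(\epsilon',\delta')$-DP $\mathcal A$ with $\epsilon'\le c_p\eta^{p+3}\epsilon/\log^4(N_0/\delta)$ and $\delta'\le\eta^2/(56N_0^{p+2})$.

**Theorem 4.4.** There is an absolute constant $c>0$ and, for each $k$, a sound $(\epsilon,\delta)$-DP algorithm that outputs at most $k$ items and has the following property. For every $W$ and every possible output $S$, some $\eta$-perturbation $W'$ satisfies
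$$\mathbb E\operatorname{Val}_1(W',\mathcal A(W'))\le\frac{128}\eta\operatorname{Val}_1(W,S)+\frac{56\,\delta'N_0^3}\eta$$
for all sound $(\epsilon',\delta')$-DP $\mathcal A$ that output at most $k$ items and have $\epsilon'\le c\,\eta^2\epsilon/\log^3(N_0/\delta)$.

## 5 Future Directions

For constant $\eta$ and polynomially small $\delta$, our bounds on the factor lost in $\epsilon$ are $\Omega(\sqrt{\log\Delta})$ and $O(\log^2\Delta)$, and the right order is open. The SRVM is sequential in the items, so a version with few parallel rounds would be useful. We also leave open instance optimality for the $\ell_\infty$ missing mass and for $k$-hitting set.

## A Privacy Analysis of the SRVM

The first lemma charges the privacy cost of one test to its middle outcome. It is a moment version of the target-charging idea of Cohen and Lyu (2023).

**Lemma A.1.** Let $m\ge2$, $s\ge0$ and $ms\le1/4$. Let $Q$ be the distribution of the interval among $(-\infty,t]$, $(t,t+2]$, $(t+2,\infty)$ that contains $Z\sim\operatorname{Lap}(1)$. Define $P$ likewise with $t+s$ or $t-s$ in place of $t$, and let $r=P/Q$. Then
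$$\mathbb E_Q\big[r^m\exp(-4m^2s^2\,\mathbf 1\{\text{middle}\})\big]\le1 .$$

*Proof.* We have $e^{-s}\le r\le e^s$. By reflection, assume $t\ge-1$. Let $q=Q(\text{middle})$ and $a=\Pr[Z>t]$. Since $a\ge\frac12e^{-\max\{t,0\}}$, we have $\Pr[Z>t+2]=\frac12e^{-t-2}\le a/e$. Hence $a\le2q$.

The two upper outcomes contribute at most $(e^s-1)^2a$ to $\mathbb E_Q(r-1)^2$. For the lowest outcome $o$, the difference $|P(o)-Q(o)|$ is at most $(e^s-1)Q(o)$. By taking complements, it is also at most $(e^s-1)a$. So $o$ contributes at most $(e^s-1)^2a$ too, and
$$\mathbb E_Q(r-1)^2\le4qs^2e^{2s}.$$

Taylor's theorem gives $r^m\le1+m(r-1)+\frac{m^2}2e^{(m-2)s}(r-1)^2$. Therefore
$$\mathbb E_Qr^m\le1+2e^{1/4}m^2s^2q\le1+2.6\,m^2s^2q.$$
For $z=4m^2s^2\le1/4$ we have $1-e^{-z}\ge7z/8$. So the exponential factor lowers the expectation by at least $qe^{-1/4}\cdot7z/8\ge2.7\,m^2s^2q$. ∎

*Proof of Theorem 3.1.* Soundness is immediate. Consider neighbors that differ in a user with truncated set $W_*$. An item with vote zero is always skipped, so we may let both runs process the larger of the two unions. We show that the whole transcript of labels (skipped, paid, free) is private.

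Modify both runs by not clipping $Z_x$ for $x\in W_*$. This changes each transcript distribution by at most $\Delta e^{-L}=\delta/8$ in total variation. Call the modified distributions $P$ and $Q$, in either order.

A prefix of the transcript determines the counter of every user, including the counter $c_*$ that the extra user would have. Given the prefix, an item outside $W_*$ has the same label distribution in both runs. For $x\in W_*$, the two values of $v(x)/b$ differ by $s_x=1/(b\sqrt{c_*})$.

Take $m=b/4=L/\epsilon\ge2$. Then $ms_x\le1/4$, and on every transcript
$$\sum_{x\in W_*\text{ paid}}4m^2s_x^2\le\frac14\sum_{j=1}^\Delta\frac1j\le\frac14\ln(e\Delta).$$
Let $R=P/Q$ be the likelihood ratio of the transcript. Applying Lemma A.1 conditionally at each $x\in W_*$ gives
$$\mathbb E_Q\Big[R^m\exp\Big(-\sum_{x\in W_*\text{ paid}}4m^2s_x^2\Big)\Big]\le1,$$
so $\mathbb E_QR^m\le(e\Delta)^{1/4}$. By Markov's inequality,
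$$P(R>e^\epsilon)\le e^{-(m-1)\epsilon}\,\mathbb E_QR^m\le e^{1-L}(e\Delta)^{1/4}\le e^{5/4}\delta/8 .$$
Thus $P(Y)\le e^\epsilon Q(Y)+e^{5/4}\delta/8$ for every event $Y$. Restoring the clipping adds at most $(1+e)\delta/8$, and $1+e+e^{5/4}<8$. ∎

## B Missing Proofs

### B.1 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* (a) Let $\tau=\lambda/(14\epsilon')$. Given an output $A$, choose $B\subseteq A\cap U$ to maximize $\tau|B|-f(B)$. Comparison with the empty set gives $f(B)\le\tau|B|$. For $B'\subseteq(A\cap U)\setminus B$, subadditivity of $f$ and maximality of $B$ give
$$f(B')\ge f(B\cup B')-f(B)\ge\tau|B'|.$$
So discarding $B$ leaves a $\tau$-supported set.

The map $A\mapsto B$ depends only on the fixed dataset $W$. Composing it with $\mathcal A$ therefore gives a sound $(\epsilon',\delta')$-DP algorithm. Lemma 3.2 with $y\equiv1$ yields $\lambda\,\mathbb E|B|\le7\epsilon'\tau\,\mathbb E|B|+7\delta'N$. Hence $\mathbb E|B|\le14\delta'N/\lambda$.

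For (b) and (c), consider any run of the SRVM. User $i$ gives weight $j^{-1/2}$ to their $j$th paid item, so
$$f(C)=\sum_i\sqrt{k_i}\le\sum_i\sum_{j=1}^{k_i}j^{-1/2}=\sum_{x\in C}v(x)\le T|C|.$$
For integers $k,h\ge0$ we have $\sqrt{k+h}\le\sqrt k+h/\sqrt{k+1}$. Together with (1), this gives
$$f(B)\le f(B\cup C)\le T|C|+T|B\setminus C|\qquad\text{for all }B\subseteq K.\tag{4}$$

(b) Here $K\subseteq J$, so (4) gives $2T|K|\le f(K)\le T|K|$. Hence $K$ is empty and every item is free.

(c) Take $B=J\cap K$. Then $2T|B|\le T|C|+T|B|$, so $|B|\le|C|$. Therefore $|J|\le|U\setminus K|+|C|=|S|$. ∎

*Proof of Corollary 3.4.* Let $J$ be a largest $2T$-supported set in $W$. Part (a) gives $\mathbb E|\mathcal A(W')|\le|J|+14\delta'N/\lambda$. The untouched items of $J$ form a $2T$-supported set in $W'$, of expected size at least $(1-2\lambda)|J|$. Apply part (c) to $W'$. ∎

### B.2 Proof of Theorem 3.5

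Fix a value function $\phi$, and define
$$\Psi_\phi=\frac1T\sum_i\sqrt{k_i}\;\phi\big(T\sqrt{k_i}\big).$$
The first lemma shows that the paid items have value at least $\Psi_\phi$. The second shows that a competitor obtains only a fraction of $\Psi_\phi$ from all of $K$.

**Lemma B.1.** In every run, $\Psi_\phi\le\operatorname{Val}_\phi(W,C)$.

*Proof.* The function $\psi(z)=\phi(z)/z$ is nonincreasing. For $x\in C$, let $w_{ix}$ be the weight that user $i$ gave to $x$, divided by $T$. Then
$$\Psi_\phi=\sum_{i:k_i\ge1}k_i\,\psi(T\sqrt{k_i})\le\sum_i\sum_{j=1}^{k_i}\psi(T\sqrt j)=\sum_{x\in C}\sum_{i\in I(x)}w_{ix}\,\phi(1/w_{ix}).$$
We have $\sum_iw_{ix}=v(x)/T\le1$. Jensen's inequality, with the remaining weight placed at $0$, bounds the inner sum by $\phi(N(x))$. ∎

**Lemma B.2.** Let $W$ be a dataset, let $K\subseteq U$, and let $k_i\in\{0,\dots,\Delta\}$ satisfy $\sum_{i\in I(x)}(k_i+1)^{-1/2}\le T$ for all $x\in K$. There is an $\eta$-perturbation $W'$ such that
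$$\mathbb E\operatorname{Val}_\phi(W,\mathcal A(W')\cap K)\le2\rho^2\Psi_\phi+\zeta\operatorname{Val}_\phi(W,K)$$
for every value function $\phi$ and every sound $(\epsilon',\delta')$-DP $\mathcal A$ with $\rho:=84\epsilon'T/\eta^2\le1/2$.

*Proof.* **The perturbation.** Delete each $x\in K$ from every holder $i$ with
$$(k_i+1)^{-1/2}>\frac{2T}{\eta N(x)}.$$
By hypothesis, at most $\eta N(x)/2$ holders lose $x$. Call the result $V$, and let $W'$ be the $\frac\eta4$-thinning of $V$ on $K$. Then $\mathbb EN_{W'}(x)\ge(1-\eta/2)^2N(x)\ge(1-\eta)N(x)$.

**A deterministic bound.** Put $y_x=\phi(N(x))$. We claim that every $J\subseteq K$ satisfies
$$\sum_i\Big(\sum_{x\in J\cap V_i}y_x^2\Big)^{1/2}\le T\,y(J)+\frac{3T}\eta\sqrt{\Psi_\phi\,y(J)}.\tag{5}$$
Each item of $K$ has at most $T$ holders with $k_i=0$. Bounding the $\ell_2$ norm by the $\ell_1$ norm, these users contribute at most $T\,y(J)$.

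Now let $k_i\ge1$ and $x\in K\cap V_i$. Since $x$ was not deleted,
$$N(x)\le\frac{2T}\eta\sqrt{k_i+1}\le a_i:=\frac{3T}\eta\sqrt{k_i}.$$
Hence $y_x^2\le a_i\phi(a_i)\,y_x/N(x)$. By Cauchy–Schwarz, these users contribute at most
$$\Big(\sum_ia_i\phi(a_i)\Big)^{1/2}\Big(\sum_i\sum_{x\in J\cap V_i}\frac{y_x}{N(x)}\Big)^{1/2}.$$
The second factor is at most $\sqrt{y(J)}$. Concavity gives $\phi(a_i)\le\frac3\eta\phi(T\sqrt{k_i})$, so the first factor is at most $\frac{3T}\eta\sqrt{\Psi_\phi}$. This proves (5).

**Conclusion.** The hypothesis implies $N(x)\le T\sqrt{2\Delta}$ on $K$. Let $a=\mathbb E\,y(\mathcal A(W')\cap K)$. Lemma 3.2, inequality (5) and Jensen's inequality give
$$a\le\frac{28\epsilon'T}\eta\,a+\rho\sqrt{\Psi_\phi\,a}+\frac\zeta2\,y(K).$$
The first term is at most $a/4$, and the second is at most $a/4+\rho^2\Psi_\phi$. Rearranging finishes the proof. ∎

*Proof of Theorem 3.5.* Fix a run with output $S$. By (1), Lemma B.2 applies to its set $K$ and its counts $k_i$. Let $W'$ be the resulting perturbation. Put $y_x=\phi(N(x))$ and $J=\mathcal A(W')\cap K$, and note that $U\setminus S=K\setminus C$. The two lemmas give
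$$\mathbb E\,y(J)\le\tfrac12y(C)+\zeta\,y(K).$$

By concavity, $\phi(N_{W'}(x))\ge y_xN_{W'}(x)/N(x)$, so $\mathbb E\,\phi(N_{W'}(x))\ge(1-\eta)y_x$. Counting only the items of $K$,
$$\mathbb E\operatorname{Loss}_\phi(W',\mathcal A(W'))\ge(1-\eta)y(K)-\mathbb E\,y(J)\ge(1-2\eta)y(K)-\tfrac12y(C).$$
Since $1-2\eta\ge1/2$, this is at least $(1-2\eta)\,y(K\setminus C)$, which proves (2).

For (3), credit the competitor with every item outside $K$:
$$\mathbb E\operatorname{Val}_\phi(W',\mathcal A(W'))\le y(U\setminus K)+(\tfrac12+\zeta)\,y(C)+\zeta\,y(K\setminus C)\le y(S)+\zeta\,y(U\setminus S).\qquad∎$$

### B.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Restrict every sum over users to $G$. Inequality (1) still holds, and so does the bound $\sum_iw_{ix}\le1$ in Lemma B.1. Hence both lemmas apply to $W_G$, with $K$ and $C$ intersected with the union of $W_G$. The proof of Theorem 3.5 uses nothing else. ∎

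*Proof of Theorem 4.2.* The extra user takes part in at most $\Delta H$ tests. At most $\Delta$ of them are paid, because a released item is not tested again. Removing the clipping from these tests costs $\Delta He^{-L}=\delta/8$. The rest of Appendix A is unchanged.

For utility, let $k_i$ be the number of times user $i$ has been charged by the end of time $t$. Let $K$ be the unreleased items of $W^t$. Each was skipped at time $t$, so Lemma B.2 applies to $W^t$ and $K$, with $2\rho^2\le\eta$.

In the proof of Lemma B.1, sum over the users who held $x$ when it was paid. There are at most $N_{W^t}(x)$ of them, so $\Psi_\phi\le\operatorname{Val}_\phi(W^t,S^t)$. Crediting the competitor with all of $S^t$ gives the claim. ∎

### B.4 Proofs of Theorems 4.3 and 4.4

Let $\ell=\lceil\log_2N_0\rceil$ and $\Delta=N_0$. A *round* on a set $D\subseteq U$ runs the SRVM on $(W_i\cap D)_i$ with $\kappa=4^j$, for each $j=0,\dots,\ell-1$. Let $S_j$ be the output of run $j$. All runs use the same privacy parameters, and $T$ now denotes their common threshold.

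Put $t_j=2^jT/4$. Weights in run $j$ are at most $2^{-j}$, so every $x\in S_j$ has $N(x)\ge t_j$. Partition $D$ into the levels
$$D_{-1}=\{x\in D:N(x)\le4T/\eta\},\qquad D_j=\{x\in D:16t_j/\eta<N(x)\le32t_j/\eta\}.$$
Set $S_{-1}=\emptyset$ and $R_j=D_j\setminus S_j$.

**Lemma B.3.** For every outcome of a round, there is an $\eta$-perturbation $W'$ of $W$ with the following property. Let $\gamma\in(0,1]$, and let $\mathcal A$ be sound and $(\gamma\eta^2/(224T),\delta')$-DP. With $\zeta'=56\delta'N_0/\eta$,
$$\mathbb E|\mathcal A(W')\cap R_j|\le\gamma|S_j|+\zeta'|R_j|\qquad\text{for all }j\ge-1.$$

*Proof.* For $j\ge0$, let $G_j$ be the users charged at least $4^j$ times in run $j$. A user with fewer charges votes with weight at least $2^{-j-1}$. This has two consequences.

First, each $x\in R_j$ has at most $2^{j+1}T=8t_j\le\eta N(x)/2$ holders outside $G_j$. Second, each user in $G_j$ gave total weight at least $2^{j-1}$ to paid items, so $|G_j|\le2^{1-j}T|S_j|$.

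For every $j\ge0$, delete the items of $R_j$ from the users outside $G_j$, and call the result $V$. Let $W'$ be the $\frac\eta4$-thinning of $V$ on $\bigcup_{j\ge-1}R_j$. As in Lemma B.2, it is an $\eta$-perturbation.

Let $a_j=\mathbb E|\mathcal A(W')\cap R_j|$, and apply Lemma 3.2 with $y$ the indicator of $R_j$. For $j\ge0$ and $J\subseteq R_j$, Cauchy–Schwarz gives
$$\sum_i\sqrt{|J\cap V_i|}\le\sqrt{|G_j|\,|J|\cdot32t_j/\eta}\le4T\sqrt{|S_j||J|/\eta}.$$
Therefore
$$a_j\le\tfrac\gamma2\sqrt{|S_j|a_j}+\tfrac{\zeta'}2|R_j|\le\tfrac12\big(a_j+\gamma|S_j|+\zeta'|R_j|\big).$$
For $j=-1$, the sum over users is at most $4T|J|/\eta$, so $a_{-1}\le\frac12a_{-1}+\frac{\zeta'}2|R_{-1}|$. Rearranging proves both cases. ∎

*Proof of Theorem 4.3.* Perform $r=\lceil p\log_2N_0\rceil+1$ rounds, each on the items not yet released, and output everything released. Give each run privacy parameters $(\epsilon/(r\ell),\delta/(r\ell))$. The algorithm is $(\epsilon,\delta)$-DP by adaptive basic composition, and $T=O_p(\log^4(N_0/\delta)/\epsilon)$.

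Assume the final loss is nonzero, so that it is at least $1$. The initial loss is at most $N_0^p$, so some round leaves at least half of the loss it started with. Let $F$ be the items released in that round and $R$ the items remaining after it. Then
$$\operatorname{Val}_p(W,F)\le\operatorname{Val}_p(W,R),\qquad 1\le\operatorname{Loss}_p(W,S)\le\operatorname{Val}_p(W,R).$$

Apply Lemma B.3 to this round with $\gamma=\frac\eta2(\eta/32)^p$. Summing a geometric series for each item of $F$ gives $\sum_{j\ge0}t_j^p|S_j|\le2\operatorname{Val}_p(W,F)$. Since $R\subseteq\bigcup_jR_j$, and frequencies and $|U|$ are at most $N_0$,
$$\mathbb E\operatorname{Val}_p(W,\mathcal A(W')\cap R)\le\gamma\sum_{j\ge0}(32t_j/\eta)^p|S_j|+\zeta'N_0^{p+1}\le\eta\operatorname{Val}_p(W,F)+\eta .$$
This is at most $2\eta\operatorname{Val}_p(W,R)$. Convexity gives $\mathbb EN_{W'}(x)^p\ge(1-p\eta)N(x)^p$. So the competitor's expected loss on $R$ alone is at least $(1-(p+2)\eta)\operatorname{Val}_p(W,R)$. This proves the claim when the coefficient is positive, and otherwise the claim is trivial. ∎

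*Proof of Theorem 4.4.* Perform one round on $U$, giving each run parameters $(\epsilon/\ell,\delta/\ell)$. Then $T=O(\log^3(N_0/\delta)/\epsilon)$. Give each released item the score $j(x)=\max\{j:x\in S_j\}$. Let $S$ be the $k$ released items of highest score, or all of them if there are fewer. Privacy follows from composition and post-processing.

At least $\min\{k,|S_j|\}$ items of $S$ have score at least $j$. Hence
$$\sum_{j\ge0}t_j\min\{k,|S_j|\}\le\sum_{x\in S}2t_{j(x)}\le2\operatorname{Val}_1(W,S).$$
Lemma B.3 with $\gamma=1$ gives $\mathbb E|\mathcal A(W')\cap D_j|\le2\min\{k,|S_j|\}+\zeta'|R_j|$. Multiply by the largest frequency in $D_j$, which is at most $N_0$ and, for $j\ge0$, at most $32t_j/\eta$. Summing over $j$ proves the theorem. ∎

## C Lower Bounds

### C.1 Proof of Lemma 3.2

For $x\in K\cap V_i$, let $X_{ix}=\mathbf 1\{x\in V_i'\}$, and define
$$\xi_{ix}=\frac{X_{ix}-\sin^2\Theta_x}{\sin\Theta_x\cos\Theta_x}\quad\text{if }0<\Theta_x<\pi/2,\qquad\xi_{ix}=0\quad\text{otherwise}.$$
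Given $\Theta=(\Theta_x)_x$, these variables are independent, with mean zero and variance at most one. For $B\subseteq K$, write
$$F_i(B)=\sum_{x\in B\cap V_i}y_x\xi_{ix},\qquad \nu_i(B)=\Big(\sum_{x\in B\cap V_i}y_x^2\Big)^{1/2},\qquad Y_i=y(K\cap V_i).$$

**The output is correlated with the data.** Fix $x\in K$, and let $g(\theta)=\Pr[x\in J\mid\Theta_x=\theta]$. This is a polynomial in $\sin^2\theta$, and soundness gives $g(0)=0$. Differentiating the Bernoulli likelihood gives, for $0<\theta<\pi/2$,
$$g'(\theta)=2\,\mathbb E\Big[\mathbf 1\{x\in J\}\sum_{i:x\in V_i}\xi_{ix}\ \Big|\ \Theta_x=\theta\Big].$$
On this interval, $\Theta_x$ has tail probability $e^{-\lambda\theta}$ and density $\lambda e^{-\lambda\theta}$. Thus
$$\Pr[x\in J]=\int_0^{\pi/2}g'(\theta)e^{-\lambda\theta}\,d\theta=\frac2\lambda\,\mathbb E\Big[\mathbf 1\{x\in J\}\sum_{i:x\in V_i}\xi_{ix}\Big].$$
Multiplying by $y_x$ and summing over $x$,
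$$\lambda\,\mathbb E\,y(J)=2\sum_i\mathbb EF_i(J).\tag{6}$$

**Privacy limits the correlation.** Let $J^{-i}$ be the output of $\mathcal A$ on $V'$ without user $i$, intersected with $K$. Given $\Theta$, it is independent of $(\xi_{ix})_x$. Hence
$$\mathbb EF_i(J^{-i})=0,\qquad\mathbb E|F_i(J^{-i})|\le\mathbb E\,\nu_i(J^{-i}).$$

Now condition on $\Theta$ and $V'$. Then $F_i$ is a fixed function, bounded in absolute value by $M_i=\sum_{x\in K\cap V_i}y_x|\xi_{ix}|$. Privacy gives the following bounds on the conditional expectations of its positive and negative parts:
$$\mathbb EF_i^+(J)\le e^{\epsilon'}\mathbb EF_i^+(J^{-i})+\delta'M_i,\qquad \mathbb EF_i^-(J)\ge e^{-\epsilon'}\mathbb EF_i^-(J^{-i})-\delta'M_i .$$
Subtract, and remove the conditioning. The two parts of $F_i(J^{-i})$ have equal means, and $\mathbb EM_i\le Y_i$. So
$$\mathbb EF_i(J)\le\sinh(\epsilon')\,\mathbb E\,\nu_i(J^{-i})+2\delta'Y_i .$$
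Since $0\le\nu_i\le Y_i$, privacy also gives $\mathbb E\,\nu_i(J^{-i})\le e^{\epsilon'}\mathbb E\,\nu_i(J)+\delta'Y_i$. Substituting into (6),
$$\lambda\,\mathbb E\,y(J)\le(e^{2\epsilon'}-1)\sum_i\mathbb E\,\nu_i(J)+(2\sinh\epsilon'+4)\,\delta'\sum_iY_i .$$
For $\epsilon'\le1$ we have $e^{2\epsilon'}-1\le7\epsilon'$ and $2\sinh\epsilon'+4\le7$. Finally, $\sum_iY_i=\sum_{x\in K}y_xN_V(x)$. ∎

### C.2 Proof of Theorem 3.6

Let $V$ consist of $n$ users who hold the same $\Delta$ items. Let $V'$ be its $\lambda$-thinning on all items, with $\lambda=(\ln\Delta)/\pi$. For $a=\mathbb E|\mathcal B(V')|$, Lemma 3.2 gives $\lambda a\le7\epsilon n\sqrt a+7\delta n\Delta$. Hence
$$a\le a_0:=(7\epsilon n/\lambda)^2+14\delta n\Delta/\lambda .$$
Set $m=\lceil8a_0\rceil$.

Each item is untouched independently with probability $\Delta^{-1/2}$. By Chebyshev's inequality, with probability at least $1/2$, at least $n^3/2$ items are untouched. Some outcome $W$ in this event has $\mathbb E|\mathcal B(W)|\le2a_0\le m/4$. Let $D$ be the set of items held by all users of $W$, so that $|D|\ge n^3/2$. Fix $J\subseteq D$ of size $m$.

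(a) Every $B\subseteq J$ has $f(B)=n\sqrt{|B|}\ge(n/\sqrt m)|B|$, and $n/\sqrt m=\Omega(\log\Delta/\epsilon)$.

(b) We use Theorem 1.1 of Dagan and Kur (2022). For $\epsilon'\le1$ and $\exp(-m/(\log^2m\,\log^4\log m))\le\delta\le1/2$, it answers $m$ queries of sensitivity one under $(\epsilon',\delta)$-DP, by adding independent noise whose magnitude is always $O(\sqrt{m\log(1/\delta)}/\epsilon')$. The condition on $\delta$ holds for large $n$. For counting queries, removing a user is the same as replacing their set by the empty set, so the theorem covers our neighbor relation.

Apply it to the frequencies of the items of $J$, with $\epsilon'=O(\epsilon/\sqrt{\log\Delta})$ chosen so that the error is at most $n/4$. Release the items whose answer exceeds $n/4$. This algorithm is sound, and it releases every item of $J$ with more than $n/2$ holders. In a $\frac14$-perturbation, Markov's inequality shows that each item of $J$ keeps that many holders with probability at least $1/2$.

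(c) Let $h$ be the number of input users who hold all of $D$, and let $\epsilon'=22\ln n/n$. Release $D$ if $h\ge1$ and $h+\operatorname{Lap}(1/\epsilon')>n/2$, and otherwise release nothing. This algorithm is sound. Without the test $h\ge1$ it would be $(\epsilon',0)$-DP, and the test changes the output with probability at most $n^{-11}$ on any input. So it is $(\epsilon',\delta)$-DP for large $n$. On $W$ we have $h=n$, and it releases $D$ with probability at least $1-n^{-11}$. ∎
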